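# The Price of Symmetry in Forest Patrols

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the continuous Stackelberg model of forest protection, patrols are usually taken to be *symmetric*: their density depends only on distance from the forest's edge. We ask how much this restriction can cost in a forest that has no symmetry of its own. We consider polygonal forests and extractors whose concave benefit and convex cost depend on the depth of the extraction site, and who may return by any route at no extra charge. The leader's goal is to limit the depth of extraction.

The answer is governed by the number of holes (enclosed villages) in the forest. With no holes, a symmetric band patrol needs at most twice the optimal budget, however irregular the boundary. At equal budget, it adds at least half as much pristine area as any patrol does. The factor 2 cannot be lowered below 1.862. With $h$ holes, the worst-case budget ratio is $\sqrt{\eta h}+O(1)$, where $\eta=\pi/\sqrt{12}$ is the density of the hexagonal circle packing.

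### Categories and Subject Descriptors

F.2.2 [**Nonnumerical Algorithms and Problems**]

### General Terms

Economics, Security, Theory

### Keywords

forest protection, Stackelberg game, parallel sets, circle packing

## 1. INTRODUCTION

An agency guarding a forest against illegal extraction can describe its patrols very simply if their intensity depends only on depth into the forest. The allocation is then a function of one variable, and the rangers work along depth contours. Real reserves, however, have bays, necks and enclosed settlements. Their contours can be long and convoluted, and a patrol that cuts across them might intercept the same extractors far more cheaply.

We study this question in the Stackelberg game in which a leader (*she*) commits to a patrol density and an extractor (*he*) responds. We call the worst-case ratio between the budgets needed with and without the restriction the *price of symmetry*.

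**Background.** Albers [1] formulated the game for a circular forest. Johnson, Fang, Tambe and Albers [8] found the optimal symmetric patrol, a *band*, and showed that a thin ring is a 1/2-approximation to it. They extended both results to convex polygons, keeping symmetry as a requirement. Arnold et al. [2] and Cartee and Vladimirsky [4] allow arbitrary shapes and routes, and evaluate patrols numerically under their own definitions of the pristine region. In the simulations of [2], an asymmetric patrol beats the symmetric ones tested. To our knowledge, no bound on such gains was known.

Our geometric starting point is Sz.-Nagy's theorem on parallel sets [11], which compares a depth contour with the forest's boundary. We must instead compare the contour with the shortest system of curves separating it from the boundary, which can be arbitrarily shorter than the boundary.

**Contributions.** Let $\rho(h)$ be the price of symmetry for polygonal forests with at most $h$ holes, in the free-route model of Section 2. Let $\eta=\pi/\sqrt{12}$. We prove

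$$1.862<\sqrt{1+\pi^2/4}\le\rho(0)\le 2,\qquad \sqrt{\eta h}-3\le\rho(h)\le\sqrt{\eta h}+8 .$$

Without holes, the band is also a 1/2-approximation for pristine area gained, measured against *all* patrols. Finally, if detours are limited to length $\Delta$, the price without holes is $\Theta(1/\Delta)$ as $\Delta\to0$, with the extractor's depths held at constant scale.

## 2. PROBLEM SETTING

The forest $F$ is the interior of a simple polygon, with at most $h$ disjoint closed simple polygons (the holes) removed from it. Villagers live in the complement $K=\mathbb R^2\setminus F$. The *depth* of a point is $\delta(x)=\operatorname{dist}(x,K)$, and $T=\max\delta$.

The marginal benefit $b>0$ is nonincreasing and the marginal cost $c\ge0$ is nondecreasing. Both are continuous, and $b(0)>c(0)$. Their integrals from 0 are $B$ and $C$, and $G=B-C$. The *natural depth* $d_n$ is the smallest maximizer of $G$ on $[0,T]$.

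A *patrol* is a bounded Borel function $\phi\ge0$ vanishing on $K$, and its cost is $\int\phi$. It is *symmetric* if it is a function of $\delta$. A *trip* consists of a site $x\in F$ and a rectifiable return route $\gamma$ from $x$ to $K$. As in [8], detection probabilities add, so the route's *risk* is $\int_\gamma\phi\,ds$. The trip pays

$$\bigl(1-\min\{1,\text{risk}\}\bigr)\,B(\delta(x))-C(\delta(x)).$$

Detours are thus free, an assumption we relax in Section 3.1. Against a symmetric patrol, a straight route to a nearest point of $K$ minimizes risk, as observed in [4]. The model therefore agrees with [8] on the patrols considered there.

**Notation.** $|Z|$ is the area of $Z$, and $Z^r$ is its closed $r$-neighborhood. For a bounded open set $Y$, the erosion $Y_t$ consists of the points farther than $t$ from the complement of $Y$. Let $P_Y(t)$ be minus the right derivative of $|Y_t|$, and put $P=P_F$. For almost every $t$, $P(t)$ is the length of the depth-$t$ contour. A symmetric patrol $\psi(\delta)$ costs $\int_0^T\psi P$.

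DEFINITION 1. *Let $0<d<d_n$. A patrol* holds depth $d$ *if the supremum payoff over trips with $\delta(x)\le d$ equals the supremum over all trips. $OPT(d)$ is the infimum cost of such patrols, and $SYM(d)$ is the infimum over symmetric ones. The price of symmetry $\rho(h)$ is the supremum of $SYM(d)/OPT(d)$ over all $F,b,c,d$.*

Ties thus favor the leader. Following [8], the pristine region of a patrol holding depth $d$ is the erosion $F_d$. Shallower land that happens to go unvisited earns no credit. We write $\operatorname{gain}(d)=|F_d|-|F_{d_n}|$.

### 2.1 Parallel sets

We use the following theorem of Sz.-Nagy [11]; see also [3, Theorem 3.5].

*If $Y$ is a bounded open plane set whose complement has $h'$ bounded components, then $-|Y_t|-(h'-1)\pi t^2$ is concave for $0\le t<\operatorname{inradius}(Y)$.*

In that range, therefore,

$$P_Y(t)-2\pi(h'-1)t\ \text{ is nonincreasing.}\tag{1}$$

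In particular, when $h=0$ we can write $P(t)=\mu((t,T])$ for a positive measure $\mu$.

## 3. PATROL ALLOCATIONS

Put $\Phi_d(t)=0$ for $t\le d$, and

$$\Phi_d(t)=\max_{d\le s\le t}\frac{G(s)-G(d)}{B(s)}\qquad\text{for } t>d.$$

This function is Lipschitz and nondecreasing, and it has a constant value $M_d<1$ on $[d_n,T]$. We compare two kinds of allocation.

- **Band:** the symmetric patrol $\Phi_d'(\delta)$, whose profile is the one derived in [8]. Its cost is $BAND(d)=\int_0^T\Phi_d'P$.
- **Fence:** a patrol concentrated along the boundary of a *$t$-fence*. This is a compact region $S$, bounded by finitely many disjoint simple polygons, with $F_t\subset S\subset F$. Let $\lambda(t)$ be the infimum length of $\partial S$ over all $t$-fences.

LEMMA 1. *A patrol holding depth $d$ satisfies*

$$\text{every route from depth } t \text{ has risk at least } \Phi_d(t).\tag{2}$$

*Conversely, a patrol satisfying (2) holds depth $d$ if some trip from depth $d$ has zero risk. Moreover,*

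$$M_d\inf_{0<s<d_n}P(s)\le SYM(d)\le BAND(d),$$

*and $SYM(d)=BAND(d)$ if $h=0$.*

PROOF. No trip from depth at most $d$ pays more than $G(d)$. If the patrol holds depth $d$, then no trip at all does, so every route from depth $s$ has risk at least $(G(s)-G(d))/B(s)$. A route from depth $t$ passes through every smaller depth, which gives (2). Conversely, (2) bounds all payoffs by $G(d)$, and a riskless trip from depth $d$ attains this value.

The band satisfies (2) because $\delta$ is 1-Lipschitz, and straight routes from depth $d$ are riskless. So it holds depth $d$.

If $\psi(\delta)$ holds depth $d$, then (2), applied to straight routes, gives $\Psi(t):=\int_0^t\psi\ge\Phi_d(t)$. Taking $t=d_n$ gives the lower bound. If $h=0$, then $\int\psi P=\int\Psi\,d\mu\ge\int\Phi_d\,d\mu=BAND(d)$. $\square$

The first inequality below uses the coarea argument of continuous max-flow min-cut theory [10].

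LEMMA 2. $\displaystyle\int_0^T\Phi_d'(t)\lambda(t)\,dt\le OPT(d)\le M_d\,\lambda(d).$

PROOF. Let $\phi$ hold depth $d$ at cost $E$. Let $W(x)$ be the infimum risk of routes from $x$, with $W=0$ on $K$. Then $W\ge\Phi_d(\delta)$, and $|W(x)-W(y)|\le\int_{[x,y]}\phi\,ds$ for all $x,y$. In particular $W$ is Lipschitz.

The last inequality persists when $W$ and $\phi$ are both mollified, so the gradient of the mollified $W$ has $L^1$ norm at most $E$. Interpolating on a fine triangulation gives, for any $\epsilon>0$, a compactly supported piecewise linear $\tilde W$ with $|\tilde W-W|\le\epsilon$ and $\int|\nabla\tilde W|\le E+\epsilon$.

If $\Phi_d(t)>2\epsilon$, the set $\{\tilde W\ge\Phi_d(t)-\epsilon\}$ lies between $F_t$ and $F$. Except at finitely many levels it is a $t$-fence. The coarea formula gives $E+\epsilon\ge\int_{\{\Phi_d>2\epsilon\}}\Phi_d'\lambda$. Let $\epsilon\to0$.

For the second inequality, let $S$ be a $d$-fence and let $z$ be a leftmost point of $\{\delta\ge d\}$, so that $\delta(z)=d$. Remove the part of $S$ to the left of $z$. This does not increase its perimeter. Let $v(x)$ be the distance from $x$ to the complement of what remains. Since $\delta\le d$ on that complement, $v\ge\delta-d$.

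Patrol with density $\Lambda$ on $\{0<v<M_d/\Lambda\}$. Every route from $x$ has risk at least $\min\{M_d,\Lambda v(x)\}$, so (2) holds once $\Lambda$ exceeds the Lipschitz constant of $\Phi_d$. Walking left from $z$ is riskless, so the patrol holds depth $d$. As $\Lambda\to\infty$, its limiting cost is at most $M_d$ times the length of $\partial S$. $\square$

It remains to compare contours with fences. Fix $0<t<T$ and a $t$-fence. Fill in every component of its complement that misses $K$, which only shortens its boundary. Each component $S$ of the resulting fence has at most $h+1$ boundary curves. For such a component, let $\ell$ be the length of $\partial S$, and put

$$A=F_t\cap S,\qquad A(\epsilon)=\{x\in A:\delta(x)\le t+\epsilon\},\qquad L=\limsup_{\epsilon\downarrow0}\frac{|A(\epsilon)|}{\epsilon}.$$

The set $A$ is a union of components of $F_t$, and we may assume it is nonempty. Since $P(t)$ is at most the sum of the numbers $L$, it suffices to bound $L/\ell$.

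Our first bound estimates the area of a collar around $A$ in two ways. For domains without holes or necks, Leonardi, Neumayer and Saracco [9] compute such a collar by Steiner's formula. Here $A$ may have many components, whose collars overlap.

LEMMA 3. $L\le2\ell+2\pi ht$.

PROOF. For $0<s<t$ let $N=\{x:\operatorname{dist}(x,A)<s\}$. Every point of $N$ has depth greater than $t-s$. For almost every $s$, the set $N$ is bounded by finitely many disjoint Jordan curves [5]. They are piecewise smooth because $N$ is semialgebraic.

Form $Y$ by adding to $N$ each component of its complement that misses $K$. The complement of $Y$ has at most $h$ bounded components. Also, $P_Y(0)$ is the length of $\partial Y$, and $\partial Y\subset\partial N$.

We claim that $P_Y(s)\ge L$. Let $x\in A(\epsilon)$. Since $A$ is open, $x\in Y_s$. Consider a shortest segment from $x$ to $K$. Its final portion, of length $t-s$, avoids $N$ and is connected to $K$, so it avoids $Y$. Hence $x\notin Y_{s+\epsilon}$. Thus $A(\epsilon)\subset Y_s\setminus Y_{s+\epsilon}$, which proves the claim.

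By (1), $\partial N$ has length at least $L-2\pi(h-1)s$. Integrating over $s$ with the coarea formula, the collar $D=\{x:0<\operatorname{dist}(x,A)<t\}$ satisfies

$$|D|\ge tL-(h-1)\pi t^2 .$$

On the other hand, every $x\in D$ is within distance $t$ of $\partial S$. If $x\notin S$, a segment of length less than $t$ from $x$ to $A$ crosses $\partial S$. If $x\in S$, then $\delta(x)\le t$ because $x\notin A$, and a shortest segment from $x$ to $K$ crosses $\partial S$.

The $t$-neighborhood of a polygonal curve has area at most $\pi t^2$ plus $2t$ times its length. (This is Hotelling's tube bound [7]: start with a disc and add the edges one at a time.) Therefore

$$|D|\le2t\ell+(h+1)\pi t^2 .$$

Comparing the two estimates proves the lemma. $\square$

Each hole may thus contribute a circle of radius $t$ to the contour. We next limit how densely contours can be packed. The truncation radius $r_0=2/\sqrt3$ is borrowed from a classical proof of Thue's circle packing theorem; see [6]. The additional difficulty here is that the discs may overlap.

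LEMMA 4. *For every nonempty compact $Z\subset\mathbb R^2$ and all $s,\epsilon>0$,*

$$|Z^{s+\epsilon}|-|Z^s|\le\frac{2\eta\,\epsilon}{s}\,\bigl|Z^{r_0(s+\epsilon)}\bigr| .$$

PROOF. Areas of neighborhoods are continuous under Hausdorff approximation, so we may take $Z$ finite and in general position. By scaling and the coarea formula, it suffices to show that $\partial Z^1$ has length at most $2\eta|Z^{r_0}|$.

Define the *surplus* of a region to be $2\eta$ times its area, minus the length of $\partial Z^1$ inside it. Intersect the Voronoi cell of each point of $Z$ with the disc of radius $r_0$ about that point. These truncated cells tile $Z^{r_0}$. Each splits into circular sectors and triangles with apex at its point of $Z$. A sector of angle $\theta$ has surplus $(4\eta/3-1)\theta\ge0$.

The triangles come in mirror pairs, each pair sharing a truncated Voronoi edge. Suppose the two apexes are $2a$ apart, and let $z$ be the coordinate along their bisector, measured from their midpoint. The pair over the interval $[z_1,z_2]$ has surplus $\kappa(a,z_2)+\kappa(a,-z_1)$, where

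$$\kappa(a,z)=2\eta az-\int_0^z\frac{2a}{a^2+y^2}\,\mathbf 1[a^2+y^2>1]\,dy .$$

Charge these two terms to the two endpoints of the truncated edge. We show that every endpoint receives a nonnegative total.

*Endpoints at distance $r_0$ from the apexes.* The charge is $\kappa(a,z)$ with $z=\sqrt{r_0^2-a^2}$.

If $a\ge1$, write $a=r_0\cos\theta$ with $0\le\theta\le\pi/6$. The charge is $\frac{4\eta}{3}\sin2\theta-2\theta$. This is concave and vanishes at both ends of the interval, so it is nonnegative.

If $a<1$, then $2\eta az\ge\pi a/3$. The integral equals $2(\arcsin a-\arcsin(a/r_0))$. This is convex in $a$, with values $0$ at $a=0$ and $\pi/3$ at $a=1$, so it is at most $\pi a/3$.

*Voronoi vertices at distance $R<r_0$.* Such a vertex is the circumcenter of three points of $Z$. Let their triangle have area $\mathcal A$ and angles $\alpha_1\le\alpha_2\le\alpha_3$. The vertex receives three charges, with $a_i=R\sin\alpha_i$ and $z_i=R\cos\alpha_i$. Since $\sum a_iz_i=\mathcal A$, their total is $2\eta\mathcal A-I$, where $I$ is the sum of the three integrals.

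If $R\le1$, then $I=0$. Otherwise put $m_i=\min\{a_i,1\}$. The $i$th integral is $2(\pi/2-\alpha_i)-2\operatorname{sgn}(z_i)\arccos m_i$, so

$$I=\pi-2\sum_i\operatorname{sgn}(z_i)\arccos m_i .$$

Suppose first that $\alpha_3>\pi/2$ and $a_3<1$. With $f(\alpha)=\arcsin(R\sin\alpha)$, we have

$$I=2\bigl(f(\alpha_1)+f(\alpha_2)-f(\alpha_1+\alpha_2)\bigr).$$

On $[0,\alpha_1+\alpha_2]$, $f'$ is positive and $f'^2=1+(R^2-1)/(1-R^2\sin^2\alpha)$ is increasing. So $f$ is convex with $f(0)=0$, and hence $I\le0$.

In the remaining cases, either $\pi/3\le\alpha_3\le\pi/2$ or $a_3\ge1$. In both, every term of the sum is nonnegative, and $\sin\alpha_3\ge\sqrt3/2$. (In the second case this is because $\sin\alpha_3\ge1/R>1/r_0$.) Using $\arccos m\ge\frac\pi2(1-m)$ on $[0,1]$, we obtain

$$I\le\pi(m_1+m_2-1)\le\pi m_1m_2\le 2\eta\cdot2a_1a_2\sin\alpha_3=2\eta\mathcal A .$$

The total surplus is therefore nonnegative. $\square$

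THEOREM 1. *For a polygonal forest with at most $h$ holes, and $0<t<T$,*

$$P(t)\le2\lambda(t)\ \text{ if } h=0,\qquad P(t)\le\bigl(\sqrt{\eta h}+8\bigr)\lambda(t)\ \text{ for all } h.$$

*With free routes, the same factors bound $BAND(d)/OPT(d)$. Hence $\rho(0)\le2$ and $\rho(h)\le\sqrt{\eta h}+8$.*

PROOF. For $h=0$, Lemma 3 gives $L\le2\ell$.

For general $h$, let $Q$ be the convex hull of $S$. Its perimeter is at most $\ell$, so Steiner's formula and the isoperimetric inequality give $|Q^r|\le(\ell+2\pi r)^2/4\pi$. For $0<s\le t$ put

$$Z=\{\delta\le t-s\}\cap Q^{s+\epsilon}.$$

Each $x\in A(\epsilon)$ is at distance exactly $\delta(x)-(t-s)$ from $Z$, so $A(\epsilon)\subset Z^{s+\epsilon}\setminus Z^s$. Apply Lemma 4 and let $\epsilon\to0$. With $q=1+r_0$, this gives

$$L\le\frac{2\eta}{s}\cdot\frac{(\ell+2\pi qs)^2}{4\pi},\qquad\text{that is,}\qquad\frac L\ell\le\eta\,\frac{(y+q)^2}{y}\quad\text{for } y=\frac{\ell}{2\pi s}.$$

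Put $\xi=\ell/(2\pi t)$. Any $y\ge\xi$ is allowed, and we choose $y=\max\{\xi,q\}$. Then $L/\ell\le\eta(y+3q)\le\eta\xi+4\eta q<\eta\xi+8$. Lemma 3 gives $L/\ell\le2+h/\xi$. Since $\min\{\eta\xi,h/\xi\}\le\sqrt{\eta h}$, we conclude that $L/\ell\le\sqrt{\eta h}+8$.

Summing over components and taking the infimum over fences proves the bounds on $P$. Now multiply by $\Phi_d'$, integrate, and apply Lemmas 1 and 2. $\square$

A leader usually has a fixed budget, so we also want a guarantee that needs no extra resources.

THEOREM 2. *Suppose the forest has no holes and routes are free. If some patrol of cost $E$ holds depth $d$, then a band of cost at most $E$ holds a depth $d'$ with $\operatorname{gain}(d')=\frac12\operatorname{gain}(d)$.*

PROOF. We show that the band's marginal cost per unit of area is nonincreasing in $d$. Recall that $BAND(d)=\int\Phi_d(x)\,d\mu(x)$.

For $x>d$ and any fixed $d_0\in(0,d]$, $\Phi_d(x)$ is the maximum of $(G(s)-G(d))/B(s)$ over $s\in[d_0,x]$. As a function of the number $G(d)$, this is a maximum of affine functions. It is therefore convex, with right derivative $-k(d,x)$, where $k(d,x)=1/B(s^*)$ and $s^*$ is the largest maximizer.

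Convexity shows that $k$ is nonincreasing in $d$. It is also nonincreasing in $x$, because extending the interval cannot decrease the largest maximizer.

For $x\le d$, the right derivative of $\Phi_d(x)$ in $d$ is zero. Thus $BAND$ is locally Lipschitz, with right derivative $-m(d)P(d)$, where

$$m(d)=G'(d)\cdot\frac{1}{\mu((d,T])}\int_{(d,T]}k(d,x)\,d\mu(x).$$

Both factors are nonnegative and nonincreasing in $d$. For the second, increasing $d$ lowers the integrand and removes its largest values from the average.

Since $\Phi_{d_n}=0$, we have

$$BAND(d)=\int_d^{d_n}mP,\qquad \operatorname{gain}(d)=\int_d^{d_n}P.$$

Choose $d'>d$ with half the gain of $d$. As $m$ is nonincreasing, $BAND(d')\le\frac12BAND(d)$, which is at most $E$ by Theorem 1. $\square$

The binary search of [8] for the best affordable band therefore carries this guarantee in any simple polygon, up to its numerical tolerance, once the circumference in its cost integral is replaced by $P$.

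### 3.1 Extension to bounded detours

Now allow a route from $x$ only if its length is at most $\delta(x)+\Delta$, and write $OPT_\Delta(d)$ for the resulting optimum. Straight routes are allowed, as are final portions of allowed routes. So Lemma 1 still applies, and $SYM$ is unchanged.

THEOREM 3. *If the forest has no holes, $\Delta>0$ and $\sigma=\min\{d,\Delta/8\}$, then*

$$SYM(d)\le\frac{16\,d_n}{\sigma}\,OPT_\Delta(d).$$

PROOF. Let $\phi$ hold depth $d$ at cost $E$. Let $\gamma_0$ run from the origin to $(\sigma,0)$ and then once around the circle of radius $\sigma$ about the origin. Put $w(z)=\int_{z+\gamma_0}\phi\,ds$, so that $\int w=(1+2\pi)\sigma E$. If $\delta(z)<\sigma$, then $z+\gamma_0$ meets $K$, because $K$ is connected and unbounded.

Up to a null set, $F$ is partitioned into segments of shortest routes, or *rays*, $s\mapsto x_\nu(s)$ with $\delta(x_\nu(s))=s$. The area element is $J(s)\,ds\,d\nu$. Here $J=1$ for rays normal to an edge, and $J=s$ for rays from a reflex vertex.

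Fix a ray of length greater than $d$, and let $e$ be the smaller of its length and $d_n$. From depth $t\in[d,e]$, the extractor may descend the ray to a depth $r<\sigma$ and then follow $x_\nu(r)+\gamma_0$ until he meets $K$. This adds less than $8\sigma\le\Delta$ to his route. Apply (2) and average over $r$ with density $2r/\sigma^2$. Writing $w$ and $\phi$ as functions along the ray, we get

$$\int_0^\sigma\frac{2r}{\sigma^2}\,w(r)\,dr+\int_0^t\min\Bigl\{1,\frac{s^2}{\sigma^2}\Bigr\}\phi(s)\,ds\ge\Phi_d(t).\tag{3}$$

For $t<d$ this is trivial.

Let $j(s)=J(\sigma)$ for $s\le\sigma$, and $j(s)=\sigma J(s)/s$ for $s\ge\sigma$. This is nonincreasing, so $j(s)=\tau([s,e])$ for a positive measure $\tau$ on $(0,e]$ of mass $J(\sigma)$. Note that

- $sJ(\sigma)/\sigma\le J(s)$ for $s\le\sigma$;
- $\sigma J(s)/d_n\le j(s)\le J(s)$ for $\sigma\le s\le e$.

Integrating (3) against $\tau$ therefore gives

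$$\frac2\sigma\int_0^\sigma wJ+\int_0^e\phi J\ge\frac{\sigma}{d_n}\int_0^e\Phi_d'J .$$

Integrating over all such rays gives $(3+4\pi)E\ge(\sigma/d_n)\,BAND(d)$, and $3+4\pi<16$. $\square$

## 4. EXAMPLES

We now give the lower bounds. A *comb* is a rectangle of height 6 from which $N$ rectangular teeth have been cut along each horizontal side. Each tooth has width $\epsilon$ and length $1+u$, where $u=2/\pi$. The gaps between consecutive teeth, and between the end teeth and the vertical sides, have width 2.

PROPOSITION 1. *$\rho(0)\ge\sqrt{1+\pi^2/4}$. Moreover, the fraction $1/2$ in Theorem 2 cannot be raised to $0.54$, even if all symmetric patrols are allowed.*

PROOF. Take a comb, with $d=1-2\epsilon$ and $d_n=1-\epsilon$. Let $b=1$, and let $c$ vanish up to $d_n-\epsilon^2$ and then rise linearly, passing through 1 at $d_n$. We let $N\to\infty$ and $\epsilon\to0$.

For $t\in[d,d_n]$, the set $F_t$ sends a thin spike into each gap, ending at distance $t$ from the horizontal side. Around each tooth, the contour consists of two quarter circles, two segments of length $1+u-t$, and pieces of length $O(\epsilon)$. So, uniformly in this range,

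$$P(t)=(1+o(1))\,2N(\pi+2u).$$

A $d$-fence can zigzag between the tips of the teeth and the ends of the spikes. Hence

$$\lambda(d)\le(1+o(1))\,2N\cdot2\sqrt{1+u^2}.$$

Since $P$ is nonincreasing, Lemmas 1 and 2 give

$$\frac{SYM(d)}{OPT(d)}\ge\frac{\pi+2u}{2\sqrt{1+u^2}}-o(1)=\sqrt{1+\pi^2/4}-o(1).$$

For $d\le d'<d_n$ we have $d_n-d'-\epsilon^2\le M_{d'}\le(d_n-d')/d$. So a budget of $(1+o(1))\,4N\epsilon\sqrt{1+u^2}$ suffices to hold depth $d$. By Lemma 1, a symmetric patrol with this budget holds depth $d'$ only if

$$\frac{d_n-d'}{\epsilon}\le\frac1{\sqrt{1+\pi^2/4}}+o(1)<0.538 .$$

As $P$ is asymptotically constant on $[d,d_n]$, the left side equals $\operatorname{gain}(d')/\operatorname{gain}(d)$ up to $o(1)$. $\square$

PROPOSITION 2. $\rho(h)\ge\sqrt{\eta h}-3$.

PROOF. Assume $h\ge1$. The Voronoi cells of the hexagonal lattice with spacing 2 have area $\pi/\eta$ and circumradius $r_0$. So at least $h$ lattice points lie within $\sqrt{h/\eta}+r_0$ of the origin. Cut a square hole of side $\epsilon$ centered at each of $h$ such points.

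For the outer boundary, take a regular polygon with many sides, circumscribed about the circle of radius $R=\sqrt{h/\eta}+r_0+2$. Attach to it, along an axis of symmetry, a very long straight corridor of width $2(1-3\epsilon)$. Take $d=1-2\epsilon$ and $d_n=1-\epsilon$.

For $s<d_n$, each hole has its own closed contour, so $P(s)\ge2\pi sh$. For $s<1-3\epsilon$, a long enough corridor ensures $P(s)\ge2\pi h$. Lemma 1 gives $SYM(d)\ge2\pi h(1-3\epsilon)M_d$.

The corridor is too narrow to meet $F_d$. A $d$-fence can therefore follow the regular polygon and encircle each hole closely. Its length tends to $2\pi R$ as $\epsilon\to0$ and the polygon approaches the circle. By Lemma 2,

$$\rho(h)\ge\frac hR\ge\sqrt{\eta h}-\eta(r_0+2)>\sqrt{\eta h}-3.\qquad\square$$

PROPOSITION 3. *For $d=1.1$, $d_n=1.2$ and $\Delta\to0$, there are forests without holes in which $SYM(d)/OPT_\Delta(d)=\Omega(1/\Delta)$.*

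PROOF. Take a comb with $\epsilon=\Delta$ and $N\ge1/\Delta$. Away from its ends, the horizontal center line has depth at least $2-u>d_n$. So $P(d_n)=\Omega(N)$, and $SYM(d)=\Omega(NM_d)$.

All depths are below 1.7, so allowed routes are shorter than 2 for small $\Delta$. A site $x$ deeper than $d$ lies at a vertical distance of more than $0.45$ beyond both rows of tips. It therefore cannot reach a horizontal side of the rectangle. If its route ends on a tooth, at distance $y$ back from the tip, then

$$\delta(x)^2+0.9y\le(\delta(x)+\Delta)^2,$$

and so $y\le5\Delta$.

Patrol with density $M_d/\Delta$ within distance $7\Delta$ of the midpoint of each tip. Every such route then has risk at least $M_d$. To cover routes ending on a vertical side of the rectangle, add the band density within distance 2 of those sides. Now (2) holds.

The point of the center line at distance $d$ from the left side has depth $d$, and walking left from it is riskless. So the patrol holds depth $d$. Its cost is $O((N\Delta+1)M_d)=O(N\Delta M_d)$. $\square$

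## 5. CONCLUSION

Against extractors who choose their routes freely, the band patrol designed for a circular forest remains within a factor of 2 of optimal in every simple polygon. Its guarantee deteriorates when the forest encloses many villages, and a hexagonal arrangement of villages is worst up to an additive constant. It also deteriorates when extractors refuse to make detours, since the leader can then guard a few exit points.

The exact value of $\rho(0)$, between 1.862 and 2, remains open. It would also be useful to have comparable bounds when depth is measured by travel time over terrain, as in [2, 4].
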